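# The Correlation Floor of Generalized Canonical Correlation Analysis Is a Staircase

Claude

*Autonomous unpublished manuscript*

#### Abstract

Generalized canonical correlation analysis (GCCA) is often judged by the share of the largest possible sum of correlations (SUMCOR) that it captures. When the views have many features, part of this share is present whatever the data are. We ask how large that part is: what is the smallest optimal SUMCOR value among all datasets of given sizes? We first bound this *correlation floor* from both sides by one geometric quantity. The lower bound holds at every local maximizer, and the two bounds meet asymptotically for almost all aspect ratios. We then evaluate the quantity in closed form for views of equal size. It is a finite staircase for two or three views, an infinite staircase for four, and two infinite staircases joined by a linear ramp for five or more. For five views, the steps are given by Fibonacci and Lucas numbers. With at most five views, the formula gives the floor exactly, with no error term, near almost every aspect ratio and for a number of components up to a constant fraction of the sample size. With ten or more views, exactness can fail. For three published real-data benchmarks, the floor is exactly 100%, 75% and two thirds.

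## 1 Introduction

GCCA extracts $K$ components from each of $I$ views of the same $L$ entities so that the views agree as much as possible. The SUMCOR criterion measures agreement by the sum of pairwise correlations, which is at most $I(I-1)K$. Fu et al. [1] made SUMCOR practical for views whose feature counts $M_i$ are large and comparable to $L$. They score their algorithms by the captured share of $I(I-1)K$. They also read a share above 99% on a multilingual corpus as evidence of a common latent space.

In this regime the views span large subspaces of $\mathbb R^L$, and such subspaces cannot all be far apart. This raises the question studied here: *how much correlation is guaranteed by the sizes of the views alone?*

### 1.1 Related Work and Challenges

The two extreme cases are known. If $\sum_iM_i\le L$, the views can be orthogonal. If $\sum_i(L-M_i)\le L-K$, they share $K$ dimensions and are perfectly correlated; see Pezeshki et al. [2] for two views and Sørensen et al. [3] for several. We know of no determination of the range in between. For $K=M_i=1$, the question becomes the $\ell_1$-polarization problem, whose order of magnitude was found by Ambrus and Nietert [4]. We treat the data-analytic case $K<M_i$.

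The closest work concerns sums of projectors. Kruglyak, Rabanovich and Samoilenko [5] found all scalars that are sums of $I$ projectors. Casazza et al. [6] and Bownik et al. [7] determined which ranks allow a scalar sum, called a tight fusion frame. Spectra of weighted sums are governed by the Horn inequalities [8], [9], which Massey et al. [10] used to minimize frame potentials.

These results concern eigenvalues, and SUMCOR is not an eigenvalue problem. It is NP-hard, and its spectral bounds [11] and optimality certificates [12] need not be tight. For example, three lines at $60^\circ$ in a plane have an eigenvalue bound of 25% but an optimal share of $1/6$. The main difficulty is to prove a matching *lower* bound for every dataset.

### 1.2 Contributions

- **Views of Arbitrary Sizes:** We show that a spectral quantity bounds the floor from above, and also from below once every dimension is reduced by $K$. We express it as a concave maximization over a polytope (Proposition 1).
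- **The Staircase:** For views of equal size $M$, this quantity corresponds to the share $(\lceil IM/L\rceil_I-1)/(I-1)$. Here $\lceil\cdot\rceil_I$ rounds up to the set of scalars found in [5] (Proposition 2).
- **Exactness:** We prove that the formula is exact inside every step. For five views it is also exact near every irrational point inside the ramp. The latter statement fails for ten or more views (Proposition 3).

**Notation:** $\mathcal R(X)$ is the range of $X$, $\mathrm{Id}$ is an identity matrix, and $\preceq$ is the semidefinite order. We write $\mathbf M=(M_1,\dots,M_I)$, $\mathbf M-K=(M_1-K,\dots,M_I-K)$ and $\alpha_i=M_i/L$.

## 2 Problem Statement

Let $I\ge2$ and $1\le K<M_i\le L$. As in [1], each view $X_i\in\mathbb R^{L\times M_i}$ has full column rank. Let $S_i$ be the orthogonal projector onto $V_i=\mathcal R(X_i)$. We call $(V_1,\dots,V_I)$ a *configuration* of size $(L;\mathbf M)$. The reformulation of SUMCOR in [1] is equivalent to

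$$
\max_{\{G_i\in\mathbb R^{L\times K}\}}\ f(G)=\frac1K\Big\|\sum_iG_i\Big\|_F^2\quad\text{s.t.}\quad G_i^TG_i=\mathrm{Id},\ \ \mathcal R(G_i)\subseteq V_i. \tag{1}
$$

Indeed, $\sum_{i\ne j}\operatorname{Tr}(G_i^TG_j)=K(f-I)$, so the captured *share* is $(f-I)/(I^2-I)$. The *floor* $F_K(L;\mathbf M)$ is the minimum of the optimal value of (1) over all configurations. For centered data, replace $L$ by $L-1$.

For positive numbers $a_i$, we have

$$
\sum_i\frac{S_i}{a_i}\preceq\mathrm{Id}\quad\Longleftrightarrow\quad\Big\|\sum_ix_i\Big\|^2\le\sum_ia_i\|x_i\|^2\ \text{ for all }x_i\in V_i. \tag{2}
$$

Both sides say that $[U_1/\sqrt{a_1},\dots,U_I/\sqrt{a_I}]$ has spectral norm at most one, where $U_i$ is an orthonormal basis of $V_i$. For $1\le M_i\le L$, define

$$
\Phi(L;\mathbf M)=\inf\Big\{\sum_ia_i:\ (2)\text{ holds for some configuration of size }(L;\mathbf M)\Big\}.
$$

Applying (2) to each column in (1) gives $F_K\le\Phi$.

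## 3 The Floor for Views of Arbitrary Sizes

The reverse bound comes from the directions that a local maximizer leaves unused. They form a smaller configuration that satisfies (2). Obtaining a certificate from second-order optimality is familiar from low-rank semidefinite programming [13].

**Lemma 1** *Let $\{G_i\}$ be a local maximizer of (1), let $T=\sum_iG_i$, and let $c\in\mathbb R^K$ be a unit vector. Put $a_i=\langle G_ic,Tc\rangle$. Then $a_i\ge1$,*

$$
\sum_i\frac{S_i-G_iG_i^T}{a_i}\preceq\mathrm{Id},\qquad\text{and}\qquad\|Tc\|^2=\sum_ia_i\ge\Phi(L-K;\mathbf M-K).
$$

*Proof:* Let $V_i'=V_i\cap\mathcal R(G_i)^\perp$ and take any $x_i\in V_i'$. Replace $G_ic$ by $(G_ic+tx_i)/\sqrt{1+t^2\|x_i\|^2}$, leaving $G_i$ unchanged on $c^\perp$. This preserves feasibility and changes $Kf$ by

$$
2t\Big\langle Tc,\sum_ix_i\Big\rangle+t^2\Big(\Big\|\sum_ix_i\Big\|^2-\sum_ia_i\|x_i\|^2\Big)+O(t^3).
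$$

The linear term vanishes for all $c$ and all $x_i$, so $V_i'\perp\mathcal R(T)$. The quadratic term is nonpositive. Taking a single nonzero $x_i$ gives $a_i\ge1$, and so (2) holds for the $V_i'$.

Since $\|Tc\|^2=\sum_ia_i>0$ for every unit $c$, the matrix $T$ has rank $K$. Hence the $V_i'$ form a configuration of size $(L-K;\mathbf M-K)$ inside $\mathcal R(T)^\perp$. ∎

### 3.1 Building Block: Forced Patterns

A *pattern* is a tuple of integers $(d;\mathbf m)$ with $1\le d\le L$ and $\max(0,d+M_i-L)\le m_i\le\min(d,M_i)$. A configuration in $\mathbb C^L$ *admits* the pattern if some $d$-dimensional subspace $W$ has $\dim(W\cap V_i)\ge m_i$ for all $i$. The pattern is *forced* if every complex configuration of size $(L;\mathbf M)$ admits it. Let

$$
\Pi(L;\mathbf M)=\operatorname{conv}\{\mathbf m/d:\ (d;\mathbf m)\text{ is forced}\}.
$$

Taking $d=L$ shows that $(\alpha_1,\dots,\alpha_I)\in\Pi$. The next two lemmas adapt known results.

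**Lemma 2** *Let $(d;\mathbf m)$ be forced. Then $(nd;n\mathbf m)$ is forced for $(nL;n\mathbf M)$, for every $n\ge1$. If $d<L$, put $p_i=m_i/d$ and $q_i=(M_i-m_i)/(L-d)$. Then*

$$
\sum_ip_i(1-q_i)\le1. \tag{3}
$$

*Proof:* A tuple of maps $\mathbb C^{M_i}\to\mathbb C^L$ is a representation of a star-shaped quiver. For injective maps, admitting a pattern means having a subrepresentation of that dimension.

Schofield [14, Section 3] proved that a general (equivalently, every) representation of dimension $\beta+\gamma$ has a subrepresentation of dimension $\beta$ if and only if $\operatorname{Ext}^1(B,C)=0$ for some representations $B,C$ of dimensions $\beta,\gamma$. Take $\beta=(d;\mathbf m)$ and such a pair $B,C$. Then $\operatorname{Ext}^1(B^n,C^n)=0$, which gives the first claim. The Euler form gives

$$
0\le\dim\operatorname{Hom}(B,C)=d(L-d)-\sum_im_i(L-d-M_i+m_i),
$$

which is (3). ∎

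With $t=d/L$, we have $p_i,q_i\in[0,1]$ and

$$
p_i=\alpha_i+(1-t)(p_i-q_i),\qquad q_i=\alpha_i-t(p_i-q_i). \tag{4}
$$

**Lemma 3** *Let $w_i>0$. Some real configuration satisfies $\sum_iw_iS_i\preceq\mathrm{Id}$ if and only if $\sum_iw_ip_i\le1$ for all $p\in\Pi$.*

*Proof:* This is a form of the Horn inequalities [8], [9]. Appendix A gives a direct proof over the reals. ∎

### 3.2 Properties of the Floor

**Proposition 1** *The floor has the following properties.*

*a) (Two-Sided Bound) We have*
$$\Phi(L-K;\mathbf M-K)\le F_K(L;\mathbf M)\le\Phi(L;\mathbf M).$$
*The lower bound holds for $f$ at every local maximizer of (1).*

*b) (Formula) We have $\Phi(L;\mathbf M)=\max_{p\in\Pi(L;\mathbf M)}\big(\sum_i\sqrt{p_i}\big)^2$.*

*c) (Limit) For almost every $\beta\in(0,1)^I$, the three terms in a) have a common limit as $\mathbf M/L\to\beta$ and $K/L\to0$.*

*Proof:* Part a) follows from (2) and Lemma 1.

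For b), suppose that (2) holds and let $p\in\Pi$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\Big(\sum_i\sqrt{p_i}\Big)^2\le\Big(\sum_i\frac{p_i}{a_i}\Big)\sum_ia_i\le\sum_ia_i.$$
Conversely, let $p$ maximize $\sigma=\sum_i\sqrt{p_i}$ over $\Pi$. All $p_i$ are positive, because $\Pi$ contains a positive point and the square root has infinite slope at zero. Put $a_i=\sigma\sqrt{p_i}$. First-order optimality says that $\sum_ip_i'/a_i\le1$ for all $p'\in\Pi$. By Lemma 3, $\Phi\le\sum_ia_i=\sigma^2$.

For c), orthogonal direct sums give $\Phi(nL;n\mathbf M)\le\Phi(L;\mathbf M)$. Lemma 2 and b) give the reverse inequality. So $\Phi$ is a function $\varphi$ of $\mathbf M/L$. Passing to subspaces shows that $\varphi$ is nondecreasing in each coordinate.

Let $\varphi^-(\beta)$ be the supremum of $\varphi$ over rational points below $\beta$ in every coordinate, and let $\varphi^+(\beta)$ be the infimum over those above. For $s>0$ we have $\varphi^+(\beta)\le\varphi^-(\beta+s\mathbf 1)$. Hence these two semicontinuous functions differ at only countably many points of each line parallel to $\mathbf 1$, and they agree almost everywhere. Wherever they agree, both bounds in a) converge to the common value. ∎

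**Corollary 1** *For three views with $M_1\ge M_2\ge M_3$, the quantity $\Phi$ takes only the six values in Table 1.*

TABLE 1. Three views of arbitrary sizes.

| Sizes | $\Phi$ | Share |
|---|---|---|
| $\sum M_i\le L$ | $3$ | $0$ |
| $M_1+M_2\le L<\sum M_i$ | $9/2$ | $1/4$ |
| $M_1+M_3\le L<M_1+M_2$ | $5$ | $1/3$ |
| $M_2+M_3\le L<M_1+M_3$ | $3+2\sqrt2$ | $\sqrt2/3$ |
| $L<M_2+M_3$ and $\sum M_i\le2L$ | $6$ | $1/2$ |
| $2L<\sum M_i$ | $9$ | $1$ |

*Proof:* Put $w_i=1/a_i$ in (2). The weights of any set of views with a common line sum to at most one. In row 2, a linear dependence among the views gives a subspace of dimension at most two that meets all three, so $\sum_iw_i\le2$. Minimizing $\sum_i1/w_i$ under these constraints gives the lower bounds.

The following choices attain them.

1. Take orthogonal views and $a_i=1$.
2. Take $\sum M_i-L$ orthogonal planes, each holding three lines at $60^\circ$. Complete the views with mutually orthogonal lines outside these planes, and take $a_i=3/2$.
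3. Take $V_2\subseteq V_1\perp V_3$ and $a=(2,2,1)$.
4. Take $V_2\perp V_3$, $a_1=1+\sqrt2$ and $a_2=a_3=1+1/\sqrt2$.
5. Take coordinate subspaces that use each coordinate at most twice, and $a_i=2$.
6. Take any configuration and $a_i=3$. ∎

**Corollary 2** *Let $\mu_i=\min(\alpha_i,1-\alpha_i)$ and $\theta_i=(\min_j\alpha_j/\alpha_i)^{1/2}$. If $\sum_i\theta_i\mu_i\ge2$, then $\Phi=(\sum_i\sqrt{\alpha_i})^2$.*

*Proof:* Take a forced pattern with $d<L$. By (4), $\alpha_i$ lies between $p_i$ and $q_i$. Checking the corners of $[0,\alpha_i]\times[\alpha_i,1]$ gives $p_i+q_i-2p_iq_i\ge\mu_i$. Equivalently, $2p_i(1-q_i)\ge p_i-q_i+\mu_i$.

Multiply by $\theta_i\le1$ and sum. Then (3) gives $\sum_i\theta_i(p_i-q_i)\le0$, and (4) gives $\sum_i(p_i-\alpha_i)/\sqrt{\alpha_i}\le0$. So $(\alpha_1,\dots,\alpha_I)$ maximizes the concave function $\sum_i\sqrt{p_i}$ on $\Pi$. ∎

## 4 Views of Equal Size: The Staircase

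Now let $M_i=M$, $\alpha=M/L$ and $x=I\alpha$. We recall the set $\Sigma_I$ of [5]. It is $\{0,1,2\}$ for $I=2$ and $\{0,1,\frac32,2,3\}$ for $I=3$. For $I\ge4$, put

$$
x_0=0,\qquad x_1=1,\qquad x_{k+2}=1+\frac1{I-1-x_k},\qquad x_\pm=\frac{I\pm\sqrt{I^2-4I}}2.
$$

The recursion map is increasing on $[0,x_-]$ and has $x_-$ as its least fixed point, so $x_k$ increases to $x_-$. Then

$$
\Sigma_I=\{x_k\}_{k\ge0}\ \cup\ [x_-,x_+]\ \cup\ \{I-x_k\}_{k\ge0}.
$$

Let $\lceil x\rceil_I$ be the least element of $\Sigma_I$ that is at least $x$. We call $[x_-,x_+]$ the *ramp*. A *step* is an interval $(u,v]$ between consecutive elements of $\Sigma_I$.

Let $\lambda(L,M)$ be the least possible largest eigenvalue of $\sum_iS_i$, and let $\nu(L,M)$ be the greatest possible smallest eigenvalue. The polytope $\Pi$ is convex and invariant under permutations. Lemma 3 and Proposition 1b) therefore give

$$
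\Phi=I\max_{p\in\Pi}\sum_ip_i=I\,\lambda(L,M). \tag{5}
$$

We compute $\lambda$ with extremal versions of the spatial and Naimark complements of [5], [6], [15].

**Lemma 4** *Let $h(u)=u/(u-1)$, a decreasing involution of $(1,\infty)$.*

*a) For $0\le M\le L$, we have $\lambda(L,M)=I-\nu(L,L-M)$.*

*b) If $L+L'=IM$ and $1\le M\le\min(L,L')$, then $\nu(L',M)=h(\lambda(L,M))$.*

*Proof:* For a), replace $S_i$ by $\mathrm{Id}-S_i$.

For b), take a configuration attaining $\lambda=\lambda(L,M)>1$ and put $U=[U_1,\dots,U_I]$. Let $N$ have $L'$ orthonormal columns in $\ker U$, with row blocks $N_i\in\mathbb R^{M\times L'}$. Then $U^TU\preceq\lambda(\mathrm{Id}-NN^T)$. The diagonal blocks give $N_iN_i^T\preceq(1-1/\lambda)\mathrm{Id}$. Let $S_i'$ project onto an $M$-dimensional space containing the row space of $N_i$. Then
$$\mathrm{Id}=\sum_iN_i^TN_i\preceq(1-1/\lambda)\sum_iS_i'.$$
So $\nu=\nu(L',M)\ge h(\lambda)>1$.

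Now form $U$ from a configuration in $\mathbb R^{L'}$ attaining $\nu$. Its kernel has dimension exactly $L$. An orthonormal basis $N$ of the kernel satisfies $U^TU\succeq\nu(\mathrm{Id}-NN^T)$, so $N_iN_i^T\succeq(1-1/\nu)\mathrm{Id}$. The row spaces of the $N_i$ thus have dimension $M$, and their projectors satisfy $(1-1/\nu)\sum_iS_i'\preceq\mathrm{Id}$. Hence $\lambda\le h(\nu)$, that is, $\nu\le h(\lambda)$. ∎

**Proposition 2** *For views of equal size, the following hold.*

*a) (Staircase) $\Phi=I\lceil IM/L\rceil_I$.*

*b) (Exactness on Steps) If $IM/L$ and $I(M-K)/(L-K)$ lie in the same step $(u,v]$, then $F_K=Iv$. Every local maximizer for every dataset then captures a share of at least $(v-1)/(I-1)$, and some dataset allows no more.*

*Proof:* Part b) follows from a) and Proposition 1a). By (5), it remains to show that $\lambda=\lceil x\rceil_I$.

The ramp is the set where $I\alpha(1-\alpha)\ge1$. For a forced pattern with $d<L$, put $y_i=p_i-q_i$. Substituting (4) into (3) gives

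$$
1\ge I\alpha(1-\alpha)+\big[(1-t)(1-\alpha)+t\alpha\big]\sum_iy_i+t(1-t)\sum_iy_i^2. \tag{6}
$$

On the ramp this forces $\sum_iy_i\le0$, so $\sum_ip_i\le x$. The pattern with $d=L$ attains $x$. Hence $\lambda=x$.

For the steps, call $[u,v]$ *good* if $\lambda=v$ whenever $u<x\le v$, and $\nu=u$ whenever $u\le x<v$. The interval $[0,1]$ is clearly good. So is $[1,I/(I-1)]$, for the following reasons.

- If $x>1$, there are linearly dependent unit vectors $u_i\in V_i$. The matrix $\sum_iu_iu_i^T$ has trace $I$ and rank at most $I-1$, so $\lambda\ge I/(I-1)$.
- If also $x\le I/(I-1)$, then $r=IM-L\le M$. Take $r$ orthogonal copies of the $I$ lines through the vertices of a regular simplex in $\mathbb R^{I-1}$. Give each view $M-r$ further orthogonal lines of its own. This uses $L$ dimensions and attains the bound.
- If $1\le x<I/(I-1)$, some nonzero vector is orthogonal to $I-1$ views, so $\nu\le1$. Coordinate subspaces covering all coordinates give equality.

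By Lemma 4a), if $[u,v]$ is good, then so is $[I-v,I-u]$. This settles $I\le3$.

In Lemma 4b) we have $IM/L'=h(x)$, and the hypothesis says that $x\in[I/(I-1),I]$. So $h$ maps good subintervals of this range to good intervals. Since $x_{k+2}=h(I-x_k)$, induction shows that every $[x_k,x_{k+1}]$ and every $[I-x_{k+1},I-x_k]$ is good. ∎

Table 2 shows the five-view case. Four times the upper shares are $4,\ 3,\ \frac{11}4,\ \frac83,\ \frac{29}{11},\ \frac{21}8,\dots$. These are alternately ratios of Lucas and of Fibonacci numbers, and they converge to the square of the golden ratio.

TABLE 2. Five views of equal size.

| $M/L$ | Share given by $\Phi$ |
|---|---|
| $(4/5,\,1]$ | $1$ |
| $(3/4,\,4/5]$ | $3/4$ |
| $(11/15,\,3/4]$ | $11/16$ |
| $(8/11,\,11/15]$ | $2/3$ |
| infinitely many steps | ⋮ |
| $\big[\frac{5-\sqrt5}{10},\frac{5+\sqrt5}{10}\big]$ | $(5M/L-1)/4$ |
| infinitely many steps | ⋮ |
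| $(1/4,\,4/15]$ | $1/12$ |
| $(1/5,\,1/4]$ | $1/16$ |
| $(0,\,1/5]$ | $0$ |

## 5 Exactness on the Ramp

When both arguments lie on the ramp, the bounds of Proposition 1a) differ by at most $I^2K/L$. Whether the upper bound is attained depends on the number of views. To reach it, we look for $K$ directions on which all the projectors look the same.

**Lemma 5** *For $m\ge1$ and $0<\delta\le1$, there is $\kappa>0$ with the following property. Let $A,D_1,\dots,D_m$ be traceless symmetric $L\times L$ matrices with $\|D_j\|_2\le1$. Suppose that for every $c\in\mathbb R^m$, the matrix $D(c)=\sum_jc_jD_j$ has at least $\delta L$ eigenvalues that are $\ge\delta\|c\|$. Then for $1\le K\le\kappa L$, some $Z\in\mathbb R^{L\times K}$ satisfies*

$$
Z^TZ=\mathrm{Id},\qquad Z^TD_jZ=0\ \text{ for all }j,\qquad\operatorname{Tr}(Z^TAZ)\ge0.
$$

*Proof:* See Appendix B. ∎

Using this lemma, we show that a configuration below the upper bound must nearly satisfy two linear relations among its projectors. Five projectors can do so only near a rational aspect ratio.

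**Proposition 3** *For views of equal size, the following hold.*

*a) (At Most Five Views) Let $I\le5$, and let $\beta\in(0,1)$ be irrational and different from $(5\pm\sqrt5)/10$. There is $\kappa>0$ such that*

$$
F_K=I\lceil IM/L\rceil_I\qquad\text{whenever }|M/L-\beta|\le\kappa\text{ and }1\le K\le\kappa L.
$$

*b) (Ten or More Views) If $I\ge10$, $K\ge2$ and $5\alpha(1-\alpha)>1$, then $F_K<I\lceil IM/L\rceil_I$.*

*Proof:* See Appendix C. ∎

**Remark 1** Exactness on the ramp remains open for $6\le I\le9$, and near rational ratios for $I=5$. Immediately after a jump of the staircase, we have only the two-sided bound. Lemma 1 covers local maximizers but not saddle points, which the first-order convergence guarantees of [1] allow.

## 6 Floors of Published Benchmarks

- **Data Description.** We use the sizes reported in [1, Section 6], under that paper's full-rank assumption and without centering. Centering can only raise the floor.
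- **Evaluation.** The synthetic and word-embedding rows of Table 3 follow from Proposition 2b). The EN views intersect in at least $6{,}722$ dimensions. The three lower bounds use Proposition 1 with $p_i=(M_i-K)/(L-K)$.

  For SP, the codimensions sum to $18{,}817\ge L$. Coordinate subspaces can therefore give $\sum_iS_i\preceq4\,\mathrm{Id}$, so $F_K\le20$. Any four codimensions sum to at most $17{,}879<L-K$. Hence $(\frac45,\dots,\frac45)\in\Pi(L-K;\mathbf M-K)$, and $F_K\ge20$.

TABLE 3. Floors at the sizes used in [1].

| Dataset | $I$ | $L$ | $K$ | Floor (share) |
|---|---|---|---|---|
| Synthetic, $M=0.8L$ | 5 | $10^3$ to $10^5$ | 5 | exactly 75% |
| RCV2, EN | 5 | 12,342 | 5, 10 | exactly 100% |
| RCV2, SP | 5 | 18,758 | 5, 10 | exactly 75% |
| RCV2, IT | 5 | 29,953 | 5, 10 | at least 38% |
| RCV2, GR | 5 | 26,648 | 5, 10 | at least 47% |
| RCV2, FR | 5 | 24,039 | 5, 10 | at least 42% |
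| Word embedding | 4 | 180,834 | 50, 100, 300 | exactly $2/3$ |

- **Results.** Every full-rank dataset with the EN sizes has an optimal share of 100%. A high score there measures the optimizer and gives no evidence about the languages. The other RCV2 scores in [1] exceed the values in Table 3. The synthetic sizes lie at the edge of the largest jump: one more feature per view raises the floor from 75% to 100%.

## 7 Conclusion

We studied how much correlation the sizes of the views force on SUMCOR GCCA. Although individual instances are NP-hard, the worst case is bounded on both sides by one polyhedral formula, and the lower bound holds at every local maximizer. For views of equal size, the formula is an explicit staircase. For at most five views and a moderate number of components, it is exact near almost every aspect ratio. The floor gives a baseline against which captured correlation can be read.

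## Appendix A: Proof of Lemma 3

Suppose that $\sum_iw_iS_i\preceq\mathrm{Id}$. Given a forced pattern, let $E$ project onto a subspace of $\mathbb C^L$ realizing it. Then $\operatorname{Tr}(ES_i)\ge m_i$, so $\sum_iw_im_i\le d$.

For the converse, we use the scaling argument known from Brascamp–Lieb theory [16]. By compactness, it suffices to treat weights with $\sum_iw_ip_i<1$ on $\Pi$.

The Grassmannian is projective, so the configurations admitting an unforced pattern form a proper Zariski-closed set. A generic real configuration, with bases $X_i$, avoids these finitely many sets. It therefore satisfies

$$
\sum_iw_i\dim(W\cap V_i)<\dim W\quad\text{for every subspace }W\ne0.
$$

For $H\succ0$, let

$$
\psi(H)=\sum_iw_i\log\det(X_i^THX_i)-\log\det H+\operatorname{Tr}H.
$$

Take a minimizing sequence with eigenvalues $\eta_1\le\dots\le\eta_L$ and orthonormal eigenbases converging to $o_1,\dots,o_L$. Put $W_k=\operatorname{span}(o_1,\dots,o_k)$. Let $J_i$ be the set of $k$ at which $\dim(W_k\cap V_i)$ increases.

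In the limiting basis, the minor of $X_i$ on the rows $J_i$ is nonzero, as an echelon basis of $V_i$ shows. The Cauchy–Binet formula then gives $\det(X_i^THX_i)\ge\gamma\prod_{k\in J_i}\eta_k$ along the tail of the sequence, for some fixed $\gamma>0$.

Put $C_k=k-\sum_iw_i\dim(W_k\cap V_i)>0$. Summation by parts gives

$$
\psi(H)\ge\sum_{k<L}C_k\log\frac{\eta_{k+1}}{\eta_k}-C_L\log\eta_L+\eta_L-O(1).
$$

So the eigenvalues stay in a compact subset of $(0,\infty)$, and a minimizer $H$ exists. Multiply $\nabla\psi(H)=0$ by $H^{1/2}$ on both sides. The projectors $\tilde S_i$ onto $\mathcal R(H^{1/2}X_i)$ then satisfy $\sum_iw_i\tilde S_i=\mathrm{Id}-H\preceq\mathrm{Id}$. ∎

## Appendix B: Proof of Lemma 5

We first prove an index criterion of a classical type; cf. [17].

**Lemma 6** *Let $Q_0,\dots,Q_m$ be quadratic forms on a Euclidean space. Suppose that every combination $\sum_jc_jQ_j$ with $c_0\ge0$ has at least $m+3$ nonnegative eigenvalues. Then some unit vector $z$ has $Q_0(z)\ge0$ and $Q_j(z)=0$ for $j\ge1$.*

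*Proof:* Choose a unit $z$ minimizing the distance from $Q(z)=(Q_0(z),\dots,Q_m(z))$ to the ray $\{(u,0,\dots,0):u\ge0\}$. Let $Q(z)+c$ be the nearest point of the ray. Then $c_0\ge0$ and $\langle c,Q(z)\rangle=-\|c\|^2$.

Let $y$ be a unit vector orthogonal to $z$ with respect to both the inner product and every $Q_j$. This imposes at most $m+2$ linear conditions. We have
$$Q(\sqrt{1-s}\,z+\sqrt s\,y)=(1-s)Q(z)+sQ(y),$$
so minimality gives $\langle c,Q(y)\rangle\le-\|c\|^2$. If $c\ne0$, then $\sum_jc_jQ_j$ is negative definite on a subspace of codimension at most $m+2$. This contradicts the hypothesis. ∎

To prove Lemma 5, put $r=m+2$, $k=rK$ and $\kappa=\delta^2/(8r\sqrt m)$. Then $k\le\delta L/8$.

Call $u$ and $v$ *decoupled* if $u^Tv=u^TAv=u^TD_jv=0$ for all $j$. Being decoupled from a given vector imposes at most $r$ linear conditions. We choose such vectors greedily, as in [18]. Replacing $A$ by $A+D(c)$ changes neither this notion nor the desired conclusion.

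*Case 1: every $A+D(c)$ has more than $k$ nonnegative eigenvalues.* So does every $D(c)$. Choose the columns of $Z$ one at a time, each decoupled from the earlier ones. On the available subspace, each of these forms keeps at least $k+1-r(K-1)=m+3$ nonnegative eigenvalues. Lemma 6 supplies a unit column $z$ with $z^TAz\ge0$ and $z^TD_jz=0$.

*Case 2: after such a replacement, $A$ has at most $k$ nonnegative eigenvalues.* Let $\tau$ be the sum of its positive eigenvalues. Its negative eigenvalues sum to $-\tau$.

By the Courant–Fischer theorem, there are pairwise decoupled unit vectors $e_1,\dots,e_K$ such that $e_\ell^TAe_\ell$ is at least the $(r(\ell-1)+1)$-th largest eigenvalue of $A$. Hence

$$
\sum_\ell\max(e_\ell^TAe_\ell,0)\ge\tau/r.
$$

Put $s=\delta/(2\sqrt m)$. Let $s_\ell=s$ if $e_\ell^TAe_\ell>0$, and $s_\ell=0$ otherwise. Define $b_\ell\in\mathbb R^m$ by
$$b_{\ell j}=-\frac{s_\ell}{1-s_\ell}\,e_\ell^TD_je_\ell.$$
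Then $\|b_\ell\|\le\delta$. So every combination of the matrices $D_j-b_{\ell j}\mathrm{Id}$ has at least $\delta L$ nonnegative eigenvalues.

Let $Y$ be the span of the eigenvectors of $A$ with eigenvalue at least $-2\tau/(\delta L)$. Its codimension is at most $\delta L/2$. Choose unit vectors $y_1,\dots,y_K\in Y$ in turn, each decoupled from all the $e$'s and the earlier $y$'s, with $y_\ell^TD_jy_\ell=b_{\ell j}$. Lemma 6 with $Q_0=0$ permits this, since at least $\delta L/2-2k\ge2k\ge m+3$ nonnegative eigenvalues remain.

The columns $\sqrt{s_\ell}\,e_\ell+\sqrt{1-s_\ell}\,y_\ell$ give $Z^TZ=\mathrm{Id}$, $Z^TD_jZ=0$, and

$$
\operatorname{Tr}(Z^TAZ)\ge\frac{s\tau}r-\frac{2K\tau}{\delta L}\ge0.\qquad∎
$$

## Appendix C: Proof of Proposition 3

**Part a).** The endpoints of the steps are rational. So if $I\beta$ is off the ramp, it is interior to a step, and Proposition 2b) applies. The remaining case is $I=5$ with $5\beta$ interior to the ramp.

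Suppose the claim fails. Then there is a sequence of configurations with $M/L\to\beta$, $K/L\to0$, and optimal value below $25M/L$.

*First relation.* Apply Lemma 1 to a global maximizer and a unit vector $c$ with $\|Tc\|^2\le f$. This gives $a_i\ge1$ and $\sum_ia_i<25M/L$. Taking traces in that lemma gives $\sum_i1/a_i\le L/(M-K)$. The equality case of the Cauchy–Schwarz inequality now forces $a_i\to5\beta$.

The matrix $\mathrm{Id}-\sum_i(S_i-G_iG_i^T)/a_i$ lies between $0$ and $\mathrm{Id}$ and has trace $o(L)$. Therefore

$$
\Big\|\sum_iS_i-5\beta\,\mathrm{Id}\Big\|_F^2=o(L). \tag{7}
$$

*Second relation.* Put $D_j=S_j-S_5$ for $j\le4$, and $A=\sum_iS_i-(5M/L)\mathrm{Id}$. Suppose a matrix $Z$ as in Lemma 5 exists. Then $B=Z^TS_iZ$ does not depend on $i$, and $\operatorname{Tr}B\ge KM/L$.

Write polar decompositions $S_iZ=\tilde G_iB^{1/2}$, where $\tilde G_i$ has orthonormal columns in $V_i$. Then $Z^T\tilde G_i=B^{1/2}$, so

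$$
\Big\|\sum_i\tilde G_i\Big\|_F^2\ge\|5B^{1/2}\|_F^2\ge25KM/L.
$$

This contradicts the choice of the sequence.

So for each fixed $\delta$, the hypothesis of Lemma 5 eventually fails. We obtain $\delta\to0$ and unit vectors $c$ such that $D(c)$ has fewer than $\delta L$ eigenvalues $\ge\delta$. Since $D(c)$ is traceless and has norm at most $2$, it follows that $\|D(c)\|_F^2=o(L)$. Passing to a subsequence along which $c$ converges, we get a fixed $b\ne0$ with

$$
\sum_ib_i=0,\qquad\Big\|\sum_ib_iS_i\Big\|_F^2=o(L). \tag{8}
$$

*Rationality.* Take the algebra of complex matrix sequences with bounded spectral norm, modulo the closed ideal of sequences with $\|\cdot\|_F^2=o(L)$. This is a nonzero unital $C^*$-algebra. Choose an irreducible representation of the unital $C^*$-subalgebra generated by the classes of the $S_i$. By (7) and (8), we obtain an irreducible family of orthogonal projectors on a Hilbert space with

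$$
\sum_{i=1}^5P_i=5\beta\,\mathrm{Id},\qquad\sum_{i=1}^5b_iP_i=0. \tag{9}
$$

We use the $\tilde D_4$ case of a theorem of Ostrovskyi and Samoilenko [19]: *if four orthogonal projectors form an irreducible family, and some combination of them with positive coefficients is scalar, then the Hilbert space is finite-dimensional.* Replacing a projector by its complement extends this to nonzero coefficients of either sign.

Suppose one entry of $b$, say $b_5$, differs from all the others. Then $\sum_{i\le4}(b_i-b_5)P_i$ is scalar and has nonzero coefficients. The family $P_1,\dots,P_4$ is irreducible, because (9) expresses $P_5$ through it. So the space is finite-dimensional, and taking the trace in (9) shows that $\beta$ is rational.

Otherwise, $b$ is proportional to a permutation of $(3,3,-2,-2,-2)$. After reordering, (9) gives $P_1=2\beta\,\mathrm{Id}-P_2$. Comparing spectra shows that $2\beta$ is an integer. Both cases contradict the irrationality of $\beta$.

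**Part b).** Split the views into groups $J$ and $J'$, each of size at least five. For a group of $n$ views we have $n\alpha(1-\alpha)>1$. By (6), each of its finitely many forced patterns with $d<L$ has $\sum_ip_i<n\alpha$.

Add to the group one subspace of dimension $R$, with projector $E$ and a small weight $\varepsilon>0$. Forced patterns of the enlarged group restrict to forced patterns of the original one. So Lemma 3 gives a configuration with
$$\sum_iS_i+\varepsilon E\preceq(n\alpha+\varepsilon R/L)\mathrm{Id}.$$
The two sides have the same trace, so equality holds.

Use $R=1$ for $J$ and $R=L-1$ for $J'$, with the same $\varepsilon$. Rotate so that the added projectors are $ee^T$ and $\mathrm{Id}-ee^T$. Then

$$
\sum_{i\in J}S_i+\varepsilon ee^T=(|J|\alpha+\varepsilon/L)\mathrm{Id},\qquad\sum_{i=1}^IS_i=x\,\mathrm{Id}. \tag{10}
$$

For feasible $\{G_i\}$ and $T=\sum_iG_i$, expanding gives

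$$
\sum_i\|xG_i-S_iT\|_F^2=Kx\,(Ix-f).
$$

So $f\le Ix$, and equality requires $S_iT=xG_i$ for all $i$. In that case $T^TS_iT=x^2\,\mathrm{Id}$ and $T^TT=Ix\,\mathrm{Id}$. The first identity in (10) then gives $T^Tee^TT=(Ix/L)\mathrm{Id}$. The left side has rank at most one, while the right side has rank $K\ge2$.

Hence the maximum for this configuration is below $Ix$. Since $x$ lies on the ramp, $F_K<Ix=I\lceil x\rceil_I$. ∎
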